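\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sabs}{sabs}
\DeclareMathOperator{\sH}{sH}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp global optimality guarantees for interior point continuation: Analysis and application to the shallow water equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baayen, Piovesan, and VanderWees state that the barrier problem for a convex objective, constrained by their discretization of the shallow water equations, has a unique stationary point. This paper shows that the statement is false, that the problem class is NP-hard, and that two theorems for small discharges hold in its place. First, for every convex objective on a rectangular channel, every Karush--Kuhn--Tucker (KKT) point is globally optimal up to an error proportional to the discharge. Unless P${}={}$NP, no polynomial-time algorithm improves this bound by more than a constant factor. Second, for level tracking on a channel of arbitrary shape, the KKT point is unique and exactly optimal below a threshold, which we determine up to a constant factor. Both theorems allow active bounds and large changes in water level. They need no regularization, and are uniform in the spatial grid, the horizon, and both homotopy parameters.
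\end{abstract}

\section{Introduction}

Model predictive control of rivers and canals leads to large optimization problems with nonlinear equality constraints. These are solved by local methods, and one would like to know how far the result can be from the global optimum. Baayen, Piovesan, and VanderWees \cite{BPV} proposed to deform a linear model into the shallow water equations. Their main theorem asserts that, for every convex objective, each barrier problem along the deformation has exactly one stationary point. The assertion was carried over to mixed-integer problems in \cite{BM}.

The closest later result is due to Baayen and Postek \cite{BP}. They require the objective to be a convex function of exactly as many outputs as there are controls, with an invertible control-to-output Jacobian. They obtain global optimality when no bound is active, and optimality on a subset of the search space otherwise. This does not cover the example of \cite{BPV}, which tracks the level at all nodes. For semilinear elliptic equations, a stationary point is globally optimal if its adjoint state is small in relation to a Tikhonov weight \cite{ADH}. In the opposite direction, tracking problems with non-affine dynamics can have several minimizers for suitable targets \cite{CH,Pi}.

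We will see that the theorem of \cite{BPV} fails already on two cells with three time steps. Our aim is therefore to find the strongest guarantees that do hold, for the same discretization and the same homotopy. Let $\delta$ bound the boundary discharges and the initial disturbance, and let it be small. Let $R$ be the range of the mean water level, which need not be small.
\begin{enumerate}
\item For \emph{every} convex objective $f$ on a rectangular channel, every KKT point $x$ satisfies
\[
f(x)-\min f\le C\,\Gamma\,\delta(\delta+R),
\]
where $\Gamma$ is the $\ell^1$ norm of the gradient of $f$ in the state variables. Theorem~\ref{thm:near} gives this bound and its version for general channels. Up to the constant, the bound is attained by local minimizers and is NP-hard to improve (Theorem~\ref{thm:hard}).
\item Consider level tracking on a channel of arbitrary shape, with set points that vary arbitrarily in time and by at most $\eta$ along the channel. Let $\eps$ be the smoothing parameter of the friction term. The KKT point is unique and globally optimal if
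\[
(\delta+\eta)\bigl(1+\delta/\sqrt\eps\bigr)\le c
\]
(Theorem~\ref{thm:exact} and Corollary~\ref{cor:track}). This becomes false if $c$ is replaced by a large constant (Proposition~\ref{prop:sharp}).
\end{enumerate}
The constants depend on the channel and on the time step, but not on the number of cells or of time steps. The reason is that stored volume, the only quantity with a long memory, is an exactly affine function of the controls. All other quantities are damped by the scheme at a rate independent of the grid.

Section~\ref{sec:back} recalls the setting of \cite{BPV}. Section~\ref{sec:cont} shows that the sufficient conditions given there apply to convex programs only, and replaces them. Section~\ref{sec:swe} contains the results on the shallow water equations.

\section{Background}\label{sec:back}

Let $f$ and $c$ be twice continuously differentiable, with $c$ taking values in $\R^p$. For $\mu>0$ and $\theta\in[0,1]$, the parametric barrier problem is
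\[
\min_{x\in\R^n}\ f(x,\theta)-\mu\sum_{l=1}^m\ln\varphi_l(x)\quad\text{subject to}\quad c(x,\theta)=0 .
\]
The functions $\varphi_l$ are affine; in \cite{BPV} they express bounds on variables. A point is \emph{interior} if all $\varphi_l$ are positive there. With $\mathcal L_\mu=f-\mu\sum_l\ln\varphi_l+\lambda^Tc$, a \emph{solution} is an interior point that satisfies, for some multiplier $\lambda$,
\begin{equation}\label{eq:kkt}
\nabla_x\mathcal L_\mu(x,\lambda,\theta)=0,\qquad c(x,\theta)=0 .
\end{equation}
A pair $(x,\lambda)$ is \emph{singular} if the Jacobian of \eqref{eq:kkt} with respect to $(x,\lambda)$ is singular. This is always so if $\nabla_xc$ has rank less than $p$. Otherwise, let the columns of $Z$ be a basis of the tangent space $\ker\nabla_xc$. The inertia of the Jacobian is then that of the \emph{reduced Hessian} $Z^T\nabla^2_{xx}\mathcal L_\mu Z$, with $p$ positive and $p$ negative eigenvalues added \cite{Go}.

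\begin{definition}[\cite{BPV}]
The problem is \emph{zero-convex} if $f(\cdot,0)$ is convex and $c(\cdot,0)$ is affine. It is \emph{path-stable} if $(x,\lambda)$ is nonsingular for all $\mu>0$, $\theta\in[0,1]$, feasible interior points $x$, and $\lambda\in\R^p$.
\end{definition}

The quantification over all $\lambda$ is the one used in \cite[Section 3.1]{BPV}. Uniqueness is deduced there from zero-convexity, path-stability, and path-connectedness of the set of feasible interior points.

\section{Continuation and global optimality}\label{sec:cont}

\subsection{The scope of path-stability}

\begin{proposition}\label{prop:rigid}
Suppose that the problem is zero-convex and path-stable, and that its set $\mathcal M_\theta$ of feasible interior points is non-empty and path-connected for every $\theta$. Then every $\mathcal M_\theta$ is convex, and $f(\cdot,\theta)$ is convex on it.
\end{proposition}

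\begin{proof}
Let $E=\{(x,\theta):x\in\mathcal M_\theta\}$. Since $\nabla_xc$ has full rank on $E$, the projection $E\to[0,1]$ is open. It is onto and has connected fibers, so $E$ is connected. Hence the Jacobian of \eqref{eq:kkt} has the same inertia for all $(x,\theta)\in E$, all $\lambda$, and all $\mu$. The reduced Hessian is positive definite at $\theta=0$, and therefore everywhere.

For a tangent vector $y\ne0$, the function $\lambda\mapsto y^T\nabla_{xx}^2\mathcal L_\mu y$ is thus affine and positive on $\R^p$. It follows that $y^T\nabla^2_{xx}c_i\,y=0$ for all $i$. Write $\mathcal M_\theta$ locally as a graph and differentiate $c=0$ twice. This shows that the graph is affine. By connectedness, $\mathcal M_\theta$ is an open subset of a single affine subspace. It is also closed in the convex set of interior points of that subspace, so the two sets coincide. Letting $\mu\to0$ in the reduced Hessian gives the convexity of $f$.
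\end{proof}

\begin{remark}
Path-stability of the shallow water problem is argued in \cite[Section 4.4]{BPV} from the claim that $\nabla^2_{xx}\mathcal L_\mu y\neq0$ for tangent vectors $y\ne0$. Nonsingularity requires the stronger property $Z^T\nabla^2_{xx}\mathcal L_\mu y\ne0$.
\end{remark}

\subsection{Conditions for convergence to a global optimum}

From now on $\theta$ is fixed.

\begin{definition}
The problem is in \emph{control form} if $x=(u,x_{hyd})$ and the following hold.
\begin{enumerate}
\item The $\varphi_l$ depend on $u$ only, and define a compact polytope $U=\{u:\varphi_l(u)\ge0\text{ for all }l\}$ that has an interior point.
\item For every $u\in U$, the equation $c=0$ has exactly one solution $x_{hyd}(u)$, and $\partial c/\partial x_{hyd}$ is invertible there.
\end{enumerate}
The \emph{reduced objective} is $J(u)=f(u,x_{hyd}(u),\theta)$.
\end{definition}

Put $J_\mu=J-\mu\sum_l\ln\varphi_l$. The solutions of \eqref{eq:kkt} correspond to the critical points of $J_\mu$, and at a solution $\nabla^2J_\mu$ is a reduced Hessian. One solution is the minimizer of $J_\mu$, which exists because $J_\mu$ tends to infinity at $\partial U$. Every solution satisfies
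\begin{equation}\label{eq:vi}
\nabla J(u)^T(u'-u)=\mu\sum_l\Bigl(\frac{\varphi_l(u')}{\varphi_l(u)}-1\Bigr)\ge-m\mu\qquad(u'\in U).
\end{equation}
By a \emph{solution for $\mu=0$} we mean a KKT point of the original problem, that is, a point $u\in U$ with $\nabla J(u)^T(u'-u)\ge0$ for all $u'\in U$.

The next result asks for nonsingularity at solutions only, which is also how singular points are defined in \cite{BM}. Its first part is the classical counting argument of parametric optimization \cite{GGJ}.

\begin{proposition}\label{prop:general}
Consider a problem in control form.
\begin{enumerate}
\item If no solution is singular for any $\mu\ge\mu_0>0$, then for each such $\mu$ there is exactly one solution, namely the global minimizer of $J_\mu$.
\item The following are equivalent:
\begin{enumerate}
\item $J$ is convex;
\item for all $\mu>0$ and all vectors $\pi$, the problem with objective $f+\pi^Tu$ has no singular solution;
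\item each of these problems has exactly one solution.
\end{enumerate}
\item If $J$ is convex, then every solution for $\mu\ge0$ satisfies $J(u)\le\min_UJ+m\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $U$ is bounded, the Hessian of the barrier is uniformly positive definite. So $J_\mu$ is strictly convex for all $\mu$ beyond some $\mu_1>\mu_0$. By the equality in \eqref{eq:vi} with a fixed interior $u'$, the solutions for $\mu\in[\mu_0,\mu_1]$ lie in a compact set of interior points. The implicit function theorem then makes their number locally constant in $\mu$. This proves the first part.

If (a) holds, then $\nabla^2J_\mu$ is positive definite, which gives (b). The first part gives (c) from (b). If (a) fails, then $\nabla^2J_\mu(u)$ has a negative eigenvalue for some interior $u$ and small $\mu$. With $\pi=-\nabla J_\mu(u)$, the point $u$ is a solution other than the minimizer, so (c) fails. The third part follows from \eqref{eq:vi}.
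\end{proof}

Convexity of $J$ does not require the feasible set to be flat. In the next section we show when it holds for the shallow water equations, and bound the loss when it does not.

\section{Application to the shallow water equations}\label{sec:swe}

Subsection~\ref{sec:disc} describes the discretization. Subsection~\ref{sec:analysis} proves the two optimality theorems. Subsections~\ref{sec:example} and~\ref{sec:hard} show that they are sharp.

\subsection{The semi-implicit discretization}\label{sec:disc}

A reach of length $L$ is divided into $N\ge2$ cells of length $\Delta x$ with centers $x_i$. At time $j\tau$, $0\le j\le T$, the state $X^j=(H^j,Q^j)$ consists of levels $H_1^j,\dots,H_N^j$ in the cells and discharges $Q_0^j,\dots,Q_N^j$ on the faces. As in the example of \cite{BPV}, both ends are flow boundaries. We write
\[
(DQ)_i=\frac{Q_i-Q_{i-1}}{\Delta x}\quad(1\le i\le N),\qquad (GH)_i=\frac{H_{i+1}-H_i}{\Delta x}\quad(1\le i<N).
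\]
Let $A_i(H)$ be the cross section, $P_i(H)$ the wetted perimeter, and $\mathcal C_i$ the Ch\'ezy coefficient. Put $A_{i+1/2}=(A_i(H_i)+A_{i+1}(H_{i+1}))/2$, and define $P_{i+1/2}$ likewise. The linear model has nominal values $\overline w,\overline A,\overline P>0$ and $\overline Q$. With $\sabs q=\sqrt{q^2+\eps}$ and $\sH(q)=1/(1+e^{-Kq})$, set
\begin{align*}
V_i(H_i)&=\theta A_i(H_i)+(1-\theta)\overline wH_i,\qquad a_i(H)=g\bigl(\theta A_{i+1/2}+(1-\theta)\overline A\bigr),\\
k_i(X)&=\frac g{\mathcal C_i^2}\Bigl(\theta\frac{P_{i+1/2}\sabs Q_i}{A_{i+1/2}^2}+(1-\theta)\frac{\overline P\sabs\overline Q}{\overline A^2}\Bigr),\\
e_i(X)&=\frac{2Q_i}{A_{i+1/2}}\bigl(\sH(Q_i)(DQ)_i+(1-\sH(Q_i))(DQ)_{i+1}\bigr)-\frac{Q_i^2}{A_{i+1/2}^2}\bigl(GA(H)\bigr)_i .
\end{align*}
Products of vectors are taken componentwise. With
\[
M(X^-,X)=\theta e(X^-)+a(H^-)GH+k(X^-)Q,
\]
the scheme of \cite{BPV} reads, for $1\le j\le T$,
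\begin{align}
V(H^j)-V(H^{j-1})+\tau DQ^j&=0&&\text{in the cells},\label{eq:mass}\\
Q^j-Q^{j-1}+\tau M(X^{j-1},X^j)&=0&&\text{on the interior faces}.\label{eq:mom}
\end{align}
The initial state is given. Each of the values $Q_0^j,Q_N^j$ is either prescribed or a component of the control $u$. The levels and the interior discharges form $x_{hyd}$.

For vectors on the cells, or on the interior faces, let $\ip y{y'}=\Delta x\sum_iy_iy_i'$, with norm $\|\cdot\|$. We measure states by
\[
\|X\|_*=\|H\|_\infty+\|GH\|+\|Q\|_\infty+\|DQ\| .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:poinc}
\max H-\min H\le\sqrt L\,\|GH\|,\qquad\max Q-\min Q\le\sqrt L\,\|DQ\|.
\end{equation}
If $p_0=p_N=0$, then $\ip{Dp}y=-\ip p{Gy}$. Summing \eqref{eq:mass} shows that the \emph{storage}
\begin{equation}\label{eq:storage}
S_j=\ip{V(H^0)}1+\tau\sum_{l=1}^j(Q_0^l-Q_N^l),
\end{equation}
which is affine in $u$, equals $\ip{V(H^j)}1$.

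\subsection{Global optimality analysis}\label{sec:analysis}

Fix compact intervals $I$ and $I'$, with $I$ in the interior of $I'$. The following assumptions are in force throughout this subsection.

\begin{itemize}
\item[GEO] We have $A_i=A(x_i,\cdot)$, $P_i=P(x_i,\cdot)$, and $\mathcal C_i=\mathcal C(x_i)$. Here $A,P\in C^3([0,L]\times\R)$, $\mathcal C$ is continuous, and $A$, $\partial_HA$, $P$, $\mathcal C$ are positive. Moreover, $0<\eps\le1$.
\item[POL] The controls range over a compact polytope $U$, given by $m$ inequalities, that has an interior point.
\item[WET] For all $u\in U$ and $0\le j\le T$, there is a level $h_j=h_j(u)\in I$ with $\ip{V(h_j)}1=S_j$.
\item[LOW] For all $u\in U$ and all $j$, we have $|Q_0^j|,|Q_N^j|\le\delta$. Also, $\|GH^0\|+\|Q^0\|_\infty+\|DQ^0\|\le\delta$.
\end{itemize}

Condition POL includes the boxes of \cite{BPV}, as well as ramping limits and hard bounds on the storage. Condition WET says that the stored water, if brought to rest, would stand at a level in $I$. It is checked from \eqref{eq:storage}, without solving the scheme. Condition LOW describes a slowly flowing canal. Over a long horizon the level may still traverse all of $I$, so the dynamics need not be close to any one linear model.

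The symbols $C$, $c$, $\delta_0$, and $\rho<1$ now denote positive constants that may change between occurrences. They depend only on $L,A,P,\mathcal C,I,I',g,K,\tau$, and the nominal values. \emph{They do not depend on $N$, $T$, $\theta$, $\mu$, $\eps$, $\delta$, $U$, or $f$.}

For $0<\alpha\le1$, let $\mathcal B(\alpha)$ be the convex set of states with all $H_i\in I'$ and $\|GH\|+\|Q\|_\infty+\|DQ\|\le\alpha$. We write $\partial_1M$ for the derivative of $M$ in its first argument, and $M'$, $M''$ for its full derivatives.

\begin{lemma}\label{lem:coef}
Let $X^-,X\in\mathcal B(\alpha)$. Then $c\le a_i(H^-)\le C$, $0\le k_i(X^-)\le C$, and $\|e(X^-)\|\le C\alpha^2$. At $(X^-,X)$, for all directions $Y^-,Y$,
\begin{align*}
\|\partial_1M[Y^-]\|&\le C\alpha\|Y^-\|_*,\\
\|M''[(Y^-,Y),(Y^-,Y)]\|&\le C\bigl(1+\alpha\max_{0<i<N}\sabs''Q_i^-\bigr)\bigl(\|Y^-\|_*^2+\|Y\|_*^2\bigr).
\end{align*}
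\end{lemma}

\begin{proof}
We have
\[
(GA(H))_i=\int_0^1\partial_xA(x_i+t\Delta x,H_{i+1})\,dt+(GH)_i\int_0^1\partial_HA\bigl(x_i,H_i+t(H_{i+1}-H_i)\bigr)\,dt .
\]
So $e_i$ is a linear combination of $Q_i(DQ)_i$, $Q_i(DQ)_{i+1}$, $Q_i^2$, and $Q_i^2(GH)_i$. The coefficients are functions of $(H_i,H_{i+1},Q_i)$ with uniformly bounded $C^2$ norms. Each of the four products has at least two factors of size $\alpha$ and at most one difference quotient. Estimate the difference quotient in $\|\cdot\|$ and all other factors in $\|\cdot\|_\infty$. This bounds $e$ and its first two derivatives by $C\alpha^2$, $C\alpha$, and $C$.

Differentiating $a(H^-)GH+k(X^-)Q$ in $X^-$ leaves a factor $GH$ or $Q$, of size $\alpha$. Finally, $\sabs$ and $\sabs'$ are bounded on $[-1,1]$ uniformly in $\eps$, and $\sabs''Q_i^-$ occurs only with the factor $Q_i$.
\end{proof}

The next lemma combines the discrete energy method with the familiar device of freezing slowly varying coefficients \cite{De}. It also recovers the derivative that the explicit convection term loses. This is why no restriction on $\tau/\Delta x$ arises.

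\begin{lemma}\label{lem:energy}
Let $w^j$ be vectors on the cells and $a^j,k^j$ vectors on the interior faces, with $c\le w^j,a^j\le C$ and $0\le k^j\le C$. For $0\le j\le n$, let $z^j=(y^j,p^j)$ satisfy $p_0^j=p_N^j=0$ and $\ip{w^jy^j}1=0$. Suppose that, for $1\le j\le n$,
\begin{equation}\label{eq:lin}
w^jy^j-w^{j-1}y^{j-1}+\tau Dp^j=r^j,\qquad p^j-p^{j-1}+\tau(a^jGy^j+k^jp^j)=s^j .
\end{equation}
\begin{enumerate}
\item We have $\|z^j\|_*\le C(\|z^{j-1}\|_*+\|r^j\|+\|s^j\|)$.
\item There is a constant $\sigma_0>0$ with the following property. If
\[
\|w^j-w^{j-1}\|_\infty+\|a^j-a^{j-1}\|_\infty\le\sigma_0,\qquad\|r^j\|+\|s^j\|\le\sigma_0\|z^{j-1}\|_*+\beta_j
\]
with $\beta_j\ge0$ for $1\le j\le n$, then $\|z^n\|_*\le C\bigl(\rho^n\|z^0\|_*+\sum_{j=1}^n\rho^{n-j}\beta_j\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|z|_j^2=\ip{w^jy}y+\ip{p/a^j}p$, with inner product $(\cdot,\cdot)_j$. Note that $|z|_j\le C\|z\|_*$. Define $\tilde z=(\tilde y,\tilde p)$ by $w^j\tilde y=w^{j-1}y^{j-1}+r^j$ and $\tilde p=p^{j-1}+s^j$. Then \eqref{eq:lin} becomes
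\begin{equation}\label{eq:step}
w^j(\tilde y-y^j)=\tau Dp^j,\qquad\tilde p-p^j=\tau(a^jGy^j+k^jp^j).
\end{equation}
Summation by parts gives $(\tilde z-z^j,z^j)_j=\tau\ip{k^jp^j/a^j}{p^j}\ge0$. Hence
\[
|z^j|_j^2+|\tilde z-z^j|_j^2\le|\tilde z|_j^2 .
\]
The first equation of \eqref{eq:step} and \eqref{eq:poinc} bound $\|Dp^j\|+\|p^j\|_\infty$ by $C|\tilde z-z^j|_j$. The second equation then gives the same bound for $\|Gy^j\|$. Since $y^j$ has weighted mean zero, \eqref{eq:poinc} gives it for $\|y^j\|_\infty$ as well. Thus $\|z^j\|_*\le C|\tilde z-z^j|_j$. For a small constant $c_0>0$, it follows that
\[
E_j:=|z^j|_j+c_0\|z^j\|_*\le|\tilde z|_j .
\]
This proves the first part. Under the hypotheses of the second part,
\[
|\tilde z|_j\le|z^{j-1}|_{j-1}+C\sigma_0\|z^{j-1}\|_*+C\beta_j .
\]
Choose $\sigma_0$ with $C\sigma_0\le c_0/2$. Since $E_{j-1}$ is comparable to $\|z^{j-1}\|_*$,
\[
E_j\le E_{j-1}-\tfrac{c_0}2\|z^{j-1}\|_*+C\beta_j\le\rho E_{j-1}+C\beta_j .
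\]
Iterating completes the proof.
\end{proof}

\begin{lemma}\label{lem:state}
Let $\delta\le\delta_0$. For every $u\in U$, the scheme \eqref{eq:mass}--\eqref{eq:mom} has exactly one solution. It satisfies $X^j\in\mathcal B(C\delta)$, $\|H^j-h_j\|_\infty\le C\delta$, and $\|H^j-H^{j-1}\|_\infty\le C\delta$.
\end{lemma}

\begin{proof}
Following \cite{CZ}, solve \eqref{eq:mom} for the interior discharges and insert them into \eqref{eq:mass}. A time step becomes $V(H^j)+\mathcal TH^j=b$, where $\mathcal T$ is symmetric positive semidefinite, and $\mathcal T$ and $b$ are known. Each $V_i$ is strictly increasing, so there is at most one solution.

Now replace $V_i$ outside $I'$ by its affine $C^1$ extension. The step then asks for the minimizer of a strongly convex function, which exists. It suffices to prove the estimates for this modified step, because for small $\delta$ they place $H^j$ in $I'$.

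Let $\ell^j$ be the affine interpolant of $Q_0^j$ and $Q_N^j$ on the faces. Put
\[
y^j=H^j-h_j,\qquad p^j=Q^j-\ell^j,\qquad w^j=\int_0^1V'(h_j+ty^j)\,dt,
\]
and $a^j=a(H^{j-1})$, $a^0=a^1$, $k^j=k(X^{j-1})$. Then $w^jy^j=V(H^j)-V(h_j)$ has mean zero, and \eqref{eq:lin} holds with
\begin{equation}\label{eq:sources}
r^j=V(h_{j-1})-V(h_j)-\tau D\ell^j,\qquad s^j=\ell^{j-1}-\ell^j-\tau k^j\ell^j-\tau\theta e(X^{j-1}).
\end{equation}
By \eqref{eq:storage}, $|h_j-h_{j-1}|\le C\delta$. Since $\min H^0\le h_0\le\max H^0$, LOW and \eqref{eq:poinc} give $\|z^0\|_*\le C\delta$.

We prove $\|z^n\|_*\le B\delta$ by induction, for a constant $B\ge1$ to be chosen. Suppose this holds before step $n$, and let $\delta$ be so small that $B^2\delta\le1$ and the earlier states lie in $\mathcal B(1)$. Lemma~\ref{lem:coef} gives
\[
\|r^j\|+\|s^j\|\le C\delta+CB^2\delta^2\le C\delta\qquad(j\le n).
\]
The first part of Lemma~\ref{lem:energy} yields $\|z^n\|_*\le CB\delta$. Consequently $H^j$, $w^j$, and $a^j$ change by at most $CB\delta$ per step for $j\le n$. For small $\delta$ the second part applies. It gives $\|z^n\|_*\le C_1\delta$, with $C_1$ independent of $B$. Choose $B\ge C_1$ large enough to cover $n=0$, and then choose $\delta_0$.
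\end{proof}

\begin{lemma}\label{lem:variation}
Let $\delta\le\delta_0$, let $X$ be the trajectory of some $u\in U$, and put $w^j=V'(H^j)$. Suppose that $Y^j=(y^j,p^j)$ and $\xi^j$ vanish for $j=0$ and satisfy
\begin{align*}
(w^jy^j+\xi^j)-(w^{j-1}y^{j-1}+\xi^{j-1})+\tau Dp^j&=0,\\
p^j-p^{j-1}+\tau M'(X^{j-1},X^j)[Y^{j-1},Y^j]&=\zeta^j
\end{align*}
for $1\le j\le T$. Then $\|Y^n\|_*\le C\sum_{j=1}^n\rho^{n-j}\beta_j$, where
\[
\beta_j=\|\xi^j\|+\|\zeta^j\|+|p_0^j|+|p_N^j|+|\ip{w^jy^j+\xi^j}1| .
\]
In particular, the problem is in control form.
\end{lemma}

\begin{proof}
Let $\bar y_j=\ip{w^jy^j}1/\ip{w^j}1$, and let $\ell^j$ interpolate $p_0^j$ and $p_N^j$. Put $z^j=Y^j-(\bar y_j,\ell^j)$ and $\beta_0=0$. Then $\|Y^j-z^j\|_*\le C\beta_j$. With $a^j,k^j$ as in the previous proof, $z^j$ solves \eqref{eq:lin} with
\begin{align*}
r^j&=\xi^{j-1}-\xi^j+w^{j-1}\bar y_{j-1}-w^j\bar y_j-\tau D\ell^j,\\
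s^j&=\zeta^j+\ell^{j-1}-\ell^j-\tau k^j\ell^j-\tau\partial_1M[Y^{j-1}].
\end{align*}
By Lemmas~\ref{lem:coef} and~\ref{lem:state}, $\|r^j\|+\|s^j\|\le C\delta\|z^{j-1}\|_*+C(\beta_j+\beta_{j-1})$, and $w^j,a^j$ change by at most $C\delta$ per step. Lemma~\ref{lem:energy} gives the estimate.

The Jacobian of the scheme with respect to $x_{hyd}$ is square. An element of its kernel solves the above system with $\xi=\zeta=0$ and zero boundary values. Summing the first equation shows that all $\beta_j$ vanish, so the element is zero.
\end{proof}

We come to the first optimality theorem. As in \cite{BPV}, the objective is an arbitrary smooth convex function. Put
\[
R=\max_j\max_{u,u'\in U}|h_j(u)-h_j(u')|,\qquad\nu=\max_{[0,L]\times I'}|\partial_H^2A| .
\]
For rectangular cross sections $\nu=0$, whatever the variation of width and bed along the reach.

\begin{theorem}\label{thm:near}
Assume GEO, POL, WET, and LOW with $\delta\le\delta_0$, and let $f$ be convex in $x$. Let $u$ be any solution for any $\mu\ge0$, and let $\Gamma$ be the $\ell^1$ norm of $\nabla_{x_{hyd}}f$ at that solution. Then
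\[
J(u)-\min_UJ\le m\mu+C\,\Gamma\,(\delta+R)(\delta+\nu R).
\]
\end{theorem}

\begin{proof}
Let $\tilde u\in U$, let $X$ and $\tilde X$ be the trajectories of $u$ and $\tilde u$, and put $\Delta=\tilde X-X$. By Lemma~\ref{lem:state}, $\|\Delta^j\|_*\le C(\delta+R)$. Let $\dot X$ be the derivative of the trajectory at $u$ in the direction $\tilde u-u$. Then $Y=\Delta-\dot X$ solves the system of Lemma~\ref{lem:variation} with
\begin{align*}
\xi^j&=V(\tilde H^j)-V(H^j)-V'(H^j)(\tilde H^j-H^j),\\
\zeta^j&=\tau\,\partial_1M(X^{j-1},X^j)[\Delta^{j-1}]-\tau\bigl(M(\tilde X^{j-1},\tilde X^j)-M(X^{j-1},\tilde X^j)\bigr).
\end{align*}
In the second line we used that $M$ is affine in its second argument. Taylor's formula gives $\|\xi^j\|\le C\nu(\delta+R)^2$. Lemma~\ref{lem:coef} and the convexity of $\mathcal B(C\delta)$ give $\|\zeta^j\|\le C\delta(\delta+R)$. The other terms of $\beta_j$ vanish, because the boundary discharges and the storage are affine in $u$. Since $\nu\le C$, we obtain
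\[
\max_j\|Y^j\|_*\le C(\delta+R)(\delta+\nu R).
\]
The vector $Y$ has no control components. By the convexity of $f$ and \eqref{eq:vi},
\[
J(\tilde u)-J(u)\ge\nabla f^T\Delta=\nabla J(u)^T(\tilde u-u)+\nabla f^TY\ge-m\mu-\Gamma\max_j\|Y^j\|_* .\qedhere
\]
\end{proof}

If $f$ is an average of Lipschitz costs over all nodes and time steps, then $\Gamma$ is at most their Lipschitz constant. The bound for KKT points is then independent of $N$ and $T$.

For exact optimality, write the objective in the conserved variables, $f=F(V,Q)$ with $V_i^j=V_i(H_i^j)$. Dots denote derivatives at $t=0$ along a line $u+t\dot u$. Put
\[
\mathcal N(\dot u)=\sum_{j=1}^T\bigl(\dot S_j^2+(\dot Q_0^j)^2\bigr).
\]
This form is positive definite, since $\dot Q_N^j=\dot Q_0^j-(\dot S_j-\dot S_{j-1})/\tau$. We need one more assumption.

\begin{itemize}
\item[TRK] There are $\kappa>0$ and $\eta_f\ge0$ such that, at every feasible point, $F''[(\dot V,\dot Q),(\dot V,\dot Q)]\ge\kappa\,\mathcal N(\dot u)$ for all $\dot u$, and
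\[
\min_{b\in\R}\sum_{i=1}^N\Bigl|\frac{\partial F}{\partial V_i^j}-b\Bigr|+\sum_{i=1}^{N-1}\Bigl|\frac{\partial F}{\partial Q_i^j}\Bigr|\le\kappa\,\eta_f\qquad(1\le j\le T).
\]
\end{itemize}

The minimum over $b$ is essential. The gradient in $V$ may be arbitrarily large, and only its variation along the reach is restricted. Finally, let $\chi$ be the maximum of $\sabs''Q_i^j$ over all $u\in U$, $0<i<N$, and $j$. Since $\sabs''q\le(q^2+\eps)^{-1/2}$, we always have $\chi\le1/\sqrt\eps$.

\begin{theorem}\label{thm:exact}
Assume GEO, POL, WET, LOW, and TRK, with $\delta\le\delta_0$ and $\eta_f(1+\chi\delta)\le c$. Then
\[
\dot u^T\nabla^2J(u)\,\dot u\ge\tfrac\kappa2\,\mathcal N(\dot u)\qquad\text{for all $u\in U$ and all $\dot u$.}
\]
Consequently, for every $\mu\ge0$ there is exactly one solution $u_\mu$. It is the global minimizer of $J_\mu$, and $J(u_\mu)\le\min_UJ+m\mu$. For $\mu>0$ it is nonsingular, and $u_\mu\to u_0$ as $\mu\to0$.
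\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:variation} to $Y=\dot X$. Here $\xi=\zeta=0$ and $\beta_j=|\dot Q_0^j|+|\dot Q_N^j|+|\dot S_j|$. Young's convolution inequality gives
\[
\sum_j\|\dot X^j\|_*^2\le C\,\mathcal N(\dot u).
\]
Next apply it to $Y=\ddot X$. Now
\[
\xi^j=V''(H^j)(\dot H^j)^2,\qquad\zeta^j=-\tau M''[(\dot X^{j-1},\dot X^j),(\dot X^{j-1},\dot X^j)].
\]
The boundary values of $\ddot Q^j$ vanish. The vector $\ddot V^j=w^j\ddot H^j+\xi^j$ satisfies $\ip{\ddot V^j}1=\ddot S_j=0$. By Lemmas~\ref{lem:coef} and~\ref{lem:variation},
\[
\sum_j\bigl(\|\ddot V^j\|_\infty+\|\ddot Q^j\|_\infty\bigr)\le C(1+\chi\delta)\sum_j\|\dot X^j\|_*^2\le C(1+\chi\delta)\,\mathcal N(\dot u).
\]
The chain rule gives $\ddot J=F''[(\dot V,\dot Q),(\dot V,\dot Q)]+F'[(\ddot V,\ddot Q)]$. Because $\ddot V^j$ has mean zero, a constant may be subtracted from $\partial F/\partial V^j$ for each $j$. Thus TRK yields
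\[
\ddot J\ge\kappa\bigl(1-C\eta_f(1+\chi\delta)\bigr)\mathcal N(\dot u).
\]
For small $c$ this is the claimed inequality. The remaining statements follow from strict convexity, the compactness of $U$, and Proposition~\ref{prop:general}.
\end{proof}

If the assumptions hold for every $\theta\in[0,1]$, the implicit function theorem shows that the solution is a $C^1$ function of $(\mu,\theta)\in(0,\infty)\times[0,1]$. The nested homotopy of \cite{BPV} then has no bifurcations and ends at the global optimum.

\begin{corollary}\label{cor:track}
Assume GEO, POL, WET, and LOW, and let the inflow $Q_0^j$ be prescribed. Let $\psi\in C^2$ be convex, possibly zero. Let $\hat H_i^j$ be any set points with $\max_i\hat H_i^j-\min_i\hat H_i^j\le\eta$ for each $j$, and let
\begin{equation}\label{eq:track}
f=\psi(u)+\Delta x\sum_{j=1}^T\sum_{i=1}^N\int_{\hat H_i^j}^{H_i^j}2(t-\hat H_i^j)\,V_i'(t)\,dt .
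\end{equation}
The conclusions of Theorem~\ref{thm:exact} hold if $(\delta+\eta)(1+\chi\delta)\le c$. In particular, they hold if
\begin{equation}\label{eq:threshold}
(\delta+\eta)\bigl(1+\delta/\sqrt\eps\bigr)\le c .
\end{equation}
\end{corollary}

\begin{proof}
Take $c\le\delta_0$. We have $\partial F/\partial V_i^j=2\Delta x(H_i^j-\hat H_i^j)$. With $w^j=V'(H^j)$, the Cauchy--Schwarz inequality gives
\[
F''[(\dot V,\dot Q),(\dot V,\dot Q)]\ge2\sum_j\ip{\dot V^j/w^j}{\dot V^j}\ge2\sum_j\frac{\dot S_j^2}{\ip{w^j}1}.
\]
So $\kappa$ can be taken to be a constant. Choosing $b=2\Delta x(h_j-\hat H_1^j)$ and using Lemma~\ref{lem:state}, we obtain TRK with $\eta_f=C(\delta+\eta)$.
\end{proof}

The sum in \eqref{eq:track} is the squared level error, weighted by the channel width. For a rectangular reach of constant width, as in the example of \cite{BPV}, it equals $\sum_{i,j}(H_i^j-\hat H_i^j)^2$ up to a positive factor and an additive constant.

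\begin{remark}
The dependence on $\eps$ is caused by discharges near zero. If $Q_i^j\ge\delta/4$ on all feasible trajectories, then $\chi\delta\le4$, and the condition $\delta+\eta\le c$ suffices for every $\eps$.
\end{remark}

\subsection{A two-cell example}\label{sec:example}

Take $N=2$ and $\theta=\Delta x=\tau=g=K=\mathcal C_i=1$. Let $A_i(H)=H$ for $H\ge1/4$, extended to a smooth, positive, convex function with positive derivative. Let $P_i=1+2A_i$, $I=[3/4,5/4]$, and $I'=[1/2,3/2]$. This is a rectangular reach of unit width, and $\nu=0$. It starts at rest at level $1$. The upstream end is closed, and the controls are $u_j=Q_2^j$.

Put $q_j=Q_1^j$, $d_j=H_1^j-H_2^j$, and $v_j=(H_1^j+H_2^j)/2-1=h_j-1$. The scheme becomes
\begin{gather}
v_j=v_{j-1}-u_j/2,\qquad d_j=d_{j-1}-2q_j+u_j,\label{eq:two1}\\
q_j-q_{j-1}+e^{j-1}-(1+v_{j-1})d_j+\Phi(v_{j-1})\sabs(q_{j-1})\,q_j=0,\label{eq:two2}
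\end{gather}
where $\Phi(v)=(3+2v)/(1+v)^2$ and
\[
e^j=\frac{2q_j}{1+v_j}\bigl(\sH(q_j)q_j+(1-\sH(q_j))(u_j-q_j)\bigr)+\frac{q_j^2d_j}{(1+v_j)^2}.
\]
Up to terms of third order, $e^j=q_ju_j$. We write $\gamma=\Phi(0)\sabs0=3\sqrt\eps$.

With a box of controls and a convex objective, this problem satisfies all the hypotheses (BND, ICO, HBC, QBC, OBJ) of the uniqueness theorem in \cite[Section 4.4]{BPV}. The next result disproves that theorem, and shows that \eqref{eq:threshold} is sharp.

\begin{proposition}\label{prop:sharp}
There are absolute constants $c_1,C_1>0$ with the following property. Let $0<\delta,\eps\le c_1$ and $\eta\ge0$ satisfy
\[
(\delta+\eta)\bigl(1+\delta/\sqrt\eps\bigr)\ge C_1 .
\]
For $T=3$ there are a box $U\subset[-\delta,\delta]^3$ and set points with $|\hat H_1^j-\hat H_2^j|\le\eta$ such that, for $f=\sum_{i,j}(H_i^j-\hat H_i^j)^2$, the center of $U$ is a solution for every $\mu\ge0$, but is not a local minimizer for small $\mu$. In particular, the solution is not unique for small $\mu$.
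\end{proposition}

\begin{proof}
As in \cite{Pi}, we use the target to expose the curvature of the state map. Expressing the set points in the same coordinates as the levels,
\[
f=\sum_{j=1}^3\Bigl(2(v_j-\hat v_j)^2+\tfrac12(d_j-\hat d_j)^2\Bigr).
\]
Choose $\hat d=(0,\eta,0)$. With $b=\delta/10$, we differentiate at
\[
u^*=(0,3b,-8b)\quad\text{in the direction}\quad\dot u=(3+\gamma,-2-\gamma,0).
\]
All first derivatives are $O(1)$ by Lemma~\ref{lem:variation}, and $\ddot v_j=0$. Put $\iota=\delta+\gamma$.

The first step is linear: $q_1=u_1/(3+\gamma)$ and $d_1=(1+\gamma)q_1$. At $u^*$ the reach is therefore still at rest at time $1$, and
\[
\dot q_1=1,\quad\dot d_1=1+\gamma,\quad\dot v_1=-\tfrac{3+\gamma}2,\quad\ddot q_1=\ddot d_1=0,\quad\dot e^1=0,\quad\ddot e^1=2(3+\gamma).
\]
The next two steps give, at $u^*$,
\[
q_2=\frac{3b}{3+\gamma},\qquad d_2=b+O(\iota\delta),\qquad d_3=-3b+O(\iota\delta),\qquad q_3=O(\delta).
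\]

Differentiating the second step once gives $\dot d_2=-1-2\dot q_2$ and $(1+\gamma)\dot q_2-1-\dot d_2=O(\delta)$. Hence $\dot q_2=O(\delta)$ and $\dot d_2=-1+O(\delta)$. Differentiating it twice gives $\ddot d_2=-2\ddot q_2$ and
\[
(1+\gamma)\ddot q_2-\ddot d_2+\ddot e^1-2\dot v_1\dot d_2+3q_2/\sqrt\eps=O(\delta).
\]
Therefore
\[
\ddot d_2=2+\frac{6q_2}{(3+\gamma)\sqrt\eps}+O(\delta)\ge c\bigl(1+\delta/\sqrt\eps\bigr).
\]

In the third step, $|q_3|\sabs''q_2\le|q_3|/q_2=O(1)$. Differentiating twice thus gives
\[
\ddot d_3=\ddot d_2-2\ddot q_3,\qquad(1+O(\iota))\ddot q_3-(1+O(\iota))\ddot d_3=\ddot q_2+O(\iota)\ddot d_2+O(1).
\]
It follows that $\ddot d_3=(\frac23+O(\iota))\ddot d_2+O(1)$. For small $c_1$ we conclude that
\begin{align*}
\ddot J&=O(1)+(d_2-\eta)\ddot d_2+d_3\ddot d_3=O(1)-\bigl(\eta+b+O(\iota\delta)\bigr)\ddot d_2\\
&\le C-c(\delta+\eta)\bigl(1+\delta/\sqrt\eps\bigr).
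\end{align*}
This is negative if $C_1$ is large, and it does not depend on $\hat v$. Since $u\mapsto v$ is linear and invertible, we can choose $\hat v$ so that $\nabla J(u^*)=0$. Take $U=u^*+[-b,b]^3$. The gradient of the barrier vanishes at $u^*$, and $\ddot J_\mu<0$ there for small $\mu$.
\end{proof}

In this example $\nabla^2J_\mu(u^*)$ is positive definite for large $\mu$, and hence singular for some $\mu>0$. So path-stability fails even if it is required at solutions only.

\subsection{Computational complexity}\label{sec:hard}

We now show that Theorem~\ref{thm:near} is sharp for rectangular channels. Maximum cut is APX-complete on graphs of degree at most three \cite{AK}. Together with \cite{ALMSS}, this gives an $\alpha_0>0$ with the following property. Unless P${}={}$NP, no polynomial-time algorithm finds, in every such graph on $n$ vertices, a cut within $\alpha_0n$ edges of the maximum.

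The objectives below are convex quadratics that are affine in $x_{hyd}$ with constant coefficients. Thus $\Gamma$ does not depend on the point.

\begin{theorem}\label{thm:hard}
There are absolute constants $\vartheta,c_2>0$ such that the following holds for the two-cell reach, with any fixed rational $\sqrt\eps\le\vartheta$. Fix rationals $0<R\le\vartheta$ and $0<\delta\le\vartheta R$, and let
\[
U=\{u:\ |u_j|\le\delta,\ |v_j|\le R/2\text{ for }1\le j\le T\}.
\]
\begin{enumerate}
\item For some $T$ and some convex quadratic objective, $J$ has a non-global local minimizer $u$ with $J(u)-\min_UJ\ge c_2\Gamma\delta R$.
\item Unless P${}={}$NP, no polynomial-time algorithm finds, given $T$ and a convex quadratic objective, a control $u\in U$ with $J(u)-\min_UJ\le c_2\Gamma\delta R$.
\item Let $U$ instead be the box $[-\delta,\delta]^T$ with $\delta=\vartheta/T$, so that the hypotheses of \cite{BPV} hold. Unless P${}={}$NP, no polynomial-time algorithm finds $u\in U$ with $J(u)-\min_UJ\le1$.
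\end{enumerate}
\end{theorem}

\begin{proof}
We take $\vartheta$ small and rational. The constants $C$ below are absolute and do not depend on $\vartheta$. For the third part put $R=\delta/\vartheta$, as a parameter of the construction only. In all cases $|v_j|\le\vartheta$ on $U$, and Lemma~\ref{lem:state} gives $|q_j|+|d_j|\le C\delta$.

We first find a linear function of the states that is nearly bilinear in the controls. Let $\mathsf L_j=(1+\gamma)q_j-q_{j-1}-d_j$. Since $0\le\sabs q-\sqrt\eps\le|q|$, equation \eqref{eq:two2} gives
\[
\mathsf L_j=v_{j-1}d_j+O(\delta^2+\vartheta\delta|v_{j-1}|).
\]
In particular $q_j-q_{j-1}=d_j+O(\vartheta\delta)$. Then \eqref{eq:two1} gives
\[
u_j-u_{j-1}=3d_j-2d_{j-1}+d_{j-2}+O(\vartheta\delta).
\]
As $v_j$ changes by at most $\delta/2$ per step, we have for $j\ge3$
\begin{equation}\label{eq:bilinear}
\Lambda_j:=3\mathsf L_j-2\mathsf L_{j-1}+\mathsf L_{j-2}=v_j(u_j-u_{j-1})+O(\delta^2+\vartheta\delta|v_j|).
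\end{equation}

Let $n_0=2+\lceil R/\delta\rceil$ and $T=nn_0$. For $1\le l\le n$, define the linear functions of $u$
\[
\sigma_l=\frac{4v_{ln_0}}R,\qquad\omega_l=\frac{u_{ln_0}-u_{ln_0-1}}{2\delta}\in[-1,1].
\]
For every sign vector $\bar\omega\in\{\pm1\}^n$ there is a control in $U$ with $\sigma=\omega=\bar\omega$. Indeed, use the first $n_0-2$ steps of block $l$ to move $v$ monotonically to $\bar\omega_lR/4$. Then apply $-\delta\bar\omega_l$ and $\delta\bar\omega_l$ in the last two steps. We call these \emph{sign controls}.

For a symmetric matrix $W$ with eigenvalues in $[0,1]$, define the convex objective
\[
f=|\omega|^2-\omega^TW\omega+|\sigma|^2-\frac4{R\delta}\sum_{l=1}^n\Lambda_{ln_0}.
\]
It satisfies $\Gamma\delta R\le Cn$. By \eqref{eq:bilinear},
\[
J=-\omega^TW\omega+|\sigma-\omega|^2+O(\vartheta)\sum_l(1+|\sigma_l|).
\]
Since $|\sigma_l|\le2+(\sigma_l-\omega_l)^2$, we obtain for small $\vartheta$
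\begin{equation}\label{eq:sandwich}
J\ge-\omega^TW\omega-C\vartheta n\ \text{ on }U,\qquad J\le-\omega^TW\omega+C\vartheta n\ \text{ at sign controls}.
\end{equation}

For the first part, take $n=1$ and $W=1$, and add $\omega/2$ to $f$. Let $u$ minimize $J$ on $U\cap\{\omega\ge0\}$. By \eqref{eq:sandwich}, $|J(u)+\frac12|\le C\vartheta$, whereas $J\ge-C\vartheta$ where $\omega=0$. So $\omega(u)>0$, and $u$ is a local minimizer on $U$. The sign control with $\omega=-1$ has $J\le-\frac32+C\vartheta$. The gap is at least $\frac12$, and hence at least $c_2\Gamma\delta R$ for small $c_2$.

For the other parts, let $W$ be one sixth of the Laplacian of a graph of degree at most three on $n$ vertices. Its eigenvalues lie in $[0,1]$. For a sign vector, $\omega^TW\omega$ is two thirds of the size of the corresponding cut. Suppose that $J(u)\le\min_UJ+\Xi$. By \eqref{eq:sandwich}, the vector $\omega=\omega(u)$ satisfies
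\[
\omega^TW\omega\ge\tfrac23\operatorname{maxcut}-2C\vartheta n-\Xi .
\]
This quadratic form is convex, so the coordinates of $\omega$ can be rounded to $\pm1$ one at a time without decreasing it. We obtain a cut within $3C\vartheta n+\frac32\Xi$ edges of the maximum. In the second part $\Xi\le Cc_2n$, and in the third $\Xi=1$. For small $\vartheta$ and $c_2$ and large $n$, the loss is less than $\alpha_0n$. Since $n_0$ does not depend on $n$, the reduction takes polynomial time.
\end{proof}

\section{Conclusions}

Convexity of the objective does not give uniqueness for the discretized shallow water equations, and the resulting problem class is NP-hard. For small discharges, two guarantees take the place of the theorem of \cite{BPV}. On rectangular channels, every KKT point of every convex objective meets an error bound that no efficient algorithm can improve by more than a constant factor, unless P${}={}$NP. For level tracking on general channels, continuation reaches the exact global optimum, with or without active bounds, under the sharp condition \eqref{eq:threshold}.

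Both guarantees are uniform in the spatial grid and the horizon. They are proved for a single reach with flow boundaries and a fixed time step. We have not evaluated the constants, and so we do not claim that the numerical example of \cite{BPV} lies below the threshold.

\end{document}
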